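# RATES OF CONVERGENCE OF CURVILINEAR SEARCH TO SECOND ORDER POINTS FOR EVERY MODULUS OF CONTINUITY OF THE HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a quantitative version of Amaya's theorem on curvilinear search, keeping his step rule. Let $f$ be $C^2$ and bounded below, and let the trajectories satisfy four conditions on the quadratic model. Then every adherent point is a second order point. If the Hessian has modulus of continuity $\omega$ and the initial trial steps obey a simple safeguard, then for every $r>0$ the tolerances $r\omega(r)$ on the gradient and $O(\omega(r))$ on negative curvature are met in $O(1/(r^2\omega(r)))$ iterations plus a logarithmic term. The algorithm knows neither $\omega$ nor $r$. For concave $\omega$, the leading term is optimal among deterministic methods in high dimension, up to constant factors in the count and in the tolerances. A gradient path and a planar negative curvature trajectory are shown to satisfy the conditions.

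AMS Classifications: 65K05, 90C30, 90C60.

Key Words: unconstrained optimization, second order points, curvilinear search, worst-case complexity, modulus of continuity.

## 1.- Introduction

Searching along curves is a classical way to reach points where the gradient vanishes and the Hessian is positive semidefinite; see McCormick [13], Moré and Sorensen [15], Auslender [3], and later [8], [4]. Amaya [1, Theorem 3.1] stated a convergence theorem for general curves, for $C^2$ functions with a compact level set. It gives no rate and, as section 2 shows, its hypotheses on the curves must be strengthened.

Optimal rates are known for other methods, on smaller classes of functions. For Lipschitz Hessians, cubic regularization [16] and the line search of Royer and Wright [17] reach gradient norm $\epsilon$ and curvature at least $-\sqrt\epsilon$ in $O(\epsilon^{-3/2})$ iterations. Hölder Hessians of unknown exponent are treated in [7] for first order points. He, Huang and Lu [12], the closest result to ours, treat second order points, with steps that depend on the tolerance. When the Lipschitz constant may grow with the gradient, the adaptive method of Gratton, Jerad and Toint [9] has the bound $O(|\log\epsilon|\,\epsilon^{-3/2})$. Guan and So [10] allow rougher Hessians, but use randomization and a weaker notion of second order point.

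Here we show that Amaya's rule, on suitable curves and with safeguarded initial steps, has a rate for *every* modulus of continuity of the Hessian. This covers every function admitted in [1]. For concave moduli the rate is optimal among deterministic methods in high dimension, in the sense of section 6. One run, given no tolerance and no smoothness constant, recovers the Lipschitz and Hölder exponents and removes the logarithmic factor of [9]. To our knowledge, the result for general moduli is new. As in [3], our curves use a spectral decomposition of the Hessian. We do not optimize constants.

## 2.- The algorithm.

Let $f:R^n\to R$ be $C^2$ and bounded below, with gradient $g$ and Hessian $H$. Write $H=H_+-H_-$ for the spectral splitting into positive and negative parts, and put $\mu=\|H_-\|$. The set of second order points is $M=\{x: g(x)=0,\ \mu(x)=0\}$.

For $x\notin M$, a trajectory $d(t,x)$ is a $C^2$ curve in $t\ge0$ with $d(0,x)=x$. No regularity in $x$ is assumed. Omitting $x$ from the notation, let $s(t)=d(t,x)-x$, $\varphi(t)=f(d(t,x))$ and

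$$a(t)=-t\varphi'(0)-\tfrac{t^2}{2}\min\{0,\varphi''(0)\},\qquad q(t)=-\langle g,s(t)\rangle-\tfrac12\langle Hs(t),s(t)\rangle .$$

Thus $q$ is the decrease of the quadratic model. Fix $\delta,\beta\in\,]0,1[$. A step $t>0$ is *accepted* if

$$\varphi(t)\le\varphi(0)-\delta a(t),\tag{2.1}$$

and *rejected* otherwise.

The rule of [1] starts from any $\alpha_k>0$. If $\alpha_k$ is rejected, $t_k$ is the first accepted term of $\alpha_k\beta,\alpha_k\beta^2,\dots$ Otherwise $t_k/\beta$ is the first rejected term of $\alpha_k/\beta,\alpha_k/\beta^2,\dots$ In both cases $t_k$ is accepted and $t_k/\beta$ is rejected. We set $x_{k+1}=d(t_k,x_k)$, or $x_{k+1}=x_k$ if $x_k\in M$.

A subscript $k$ denotes evaluation at $x_k$, with $s_k=s(t_k)$ and $a_k=a(t_k)$. By (2.1),

$$\sum_k a_k\le\Delta/\delta,\qquad \Delta=f(x_0)-\inf f.\tag{2.2}$$

The hypotheses of [1] on the trajectories say exactly that $a(t)>0$ for all $t>0$. They imply that $a(t)/t$ is nondecreasing and that $a(t/\beta)\le\beta^{-2}a(t)$, but not convergence to $M$. Take

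$$f(z)=z_1^2/2-z_2^2/2+z_2^4/4,\qquad d(t,z)=z-tg(z)\ \ (z\ne0),\qquad d(t,0)=(0,t),$$

with $\delta=3/4$. From $(1,0)$ every $t_k$ lies in $]\beta/2,1/2]$, so the iterates tend to $0\notin M$.

The proof in [1] tacitly uses continuity in $x$. However, $\dot d(0,\cdot)$ cannot be continuous at a stationary point $\bar x\notin M$. Otherwise, with $v=\dot d(0,\bar x)$, the inequality $\varphi'(0)\le0$ at $\bar x\pm\epsilon v$ would give $\langle H(\bar x)v,v\rangle=0$, and so $a\equiv0$ at $\bar x$.

## 3.- Convergence and complexity of the algorithm.

We assume there is $c\in\,]0,1/2]$ such that, for all $x\notin M$ and $t>0$,

$$a(t)>0\quad\text{and}\quad a(t)\ge c\,\|s(t)\|\,(\|g\|+\mu\|s(t)\|),\tag{3.1}$$

$$c\,\|Hs(t)\|\le\|g\|+\mu\|s(t)\|,\tag{3.2}$$

$$\text{if } q(t)<(\delta+c)a(t),\text{ then }\ \mu a(t)<\|g\|^2\ \text{ and }\ \|g+Hs(\beta t)\|\le(1-c)\|g\|,\tag{3.3}$$

$$\langle g,H_-s(t)\rangle\le0\quad\text{and}\quad\|H_-s(t)\|\ge c\mu\|s(t)\|.\tag{3.4}$$

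These conditions involve $f$ only through $g$ and $H$ at $x$. The first demands a decrease commensurate with the length of the step, and the second limits the gradient of the model. By the third, the model can stop the search only after its gradient has contracted. The fourth makes every step use negative curvature when there is some.

Call $t$ *reliable* if $q(t)\ge(\delta+c)a(t)$. Define $T$ by $\mu a(T)=\|g\|^2$, with $T=\infty$ if $\mu=0$. By (3.3), every positive $t\ge T$ is reliable. For the sharpest bound we use the following safeguard, which costs one function value:

$$\text{if } 0<T_k<\infty\text{ and } T_k\text{ is accepted, then }\alpha_k\ge T_k.\tag{3.5}$$

Smoothness is measured at a single scale. For $r,w>0$, consider the following property of a point $x$:

$$\|H(y)-H(x)\|\le W(x):=\max\{w,\|g(x)\|/r\}\quad\text{whenever }\|y-x\|\le r.\tag{3.6}$$

The algorithm does not use $r$ or $w$. A related comparison of the Taylor error with the gradient appears in [18]. The idea of separating iterations that decrease $f$ from those that contract the gradient is used in [14], [9] and [20].Put $D=wr^2$, $c_1=\beta^2c^5$ and $\theta=1-c/2$. Iteration $k$ is *short* if $a_k<c_1D$, and *long* otherwise. The letters $C$ and $K$ denote positive constants depending only on $\delta,\beta,c$, and $C$ may change from line to line. Assumptions (3.1)-(3.4) hold throughout this section.

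**Lemma 3.1** (see [1]). *If $x_k\notin M$, the step $t_k$ exists.*

**Proof:** As $t\downarrow0$, we have $(\varphi(0)-\varphi(t))/a(t)\to1$, so small steps are accepted. Large steps are rejected because $a(t)\to\infty$ and $f$ is bounded below. ■

The next lemma describes one iteration.

**Lemma 3.2.** *Let (3.6) hold at $x=x_k$, and suppose that*

$$\|g\|>wr\quad\text{or}\quad\mu>2w/c^2.\tag{3.7}$$

*(i) If $|\varphi(t)-\varphi(0)+q(t)|\ge c\,a(t)$ for some $t>0$, then $a(t)\ge c^5(\|g\|r+\mu r^2)\ge c^5D$. This applies to every reliable rejected step.*

*(ii) If iteration $k$ is short, then $t_k/\beta$ is not reliable, and*

$$\mu\|s_k\|\le\|g\|/c,\qquad\|Hs_k\|\ge c\|g\|>0,\qquad\|g_{k+1}\|\le\theta\|g\|.$$

*(iii) If (3.6) holds everywhere, then $\|g_{k+1}\|\le C(\|g\|+wr)\,e^{Ca_k/D}$.*

**Proof:** (i) Let $\rho=\|s(t)\|$. By (3.1), it suffices to show that $\rho\ge c^2r$. Suppose $\rho\le r$. Taylor's formula gives $ca(t)\le W\rho^2/2$, so $\rho>0$ and

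$$2c^2(\|g\|+\mu\rho)\le W\rho .$$

If $\|g\|\le wr$, then $W=w$ and $\mu\le w/(2c^2)$, contrary to (3.7). Hence $W=\|g\|/r$ and $\rho\ge2c^2r$.

(ii) In any iteration there are two possibilities. If $t_k/\beta$ is reliable, (i) gives

$$a_k\ge c_1(\|g\|r+\mu r^2)\ge c_1D.\tag{3.8}$$

If it is not, (3.3) gives

$$\mu a_k<\|g\|^2,\qquad\|g+Hs_k\|\le(1-c)\|g\|.\tag{3.9}$$

A short iteration must fall in the second case. Since $c\mu^2\|s_k\|^2\le\mu a_k$, the first two inequalities follow.

If $\|g\|>wr$, then $\|s_k\|\le a_k/(c\|g\|)\le cr/2$. Otherwise $w\|s_k\|\le w\|g\|/(c\mu)\le c\|g\|/2$. In both cases $\|s_k\|\le r$ and $W\|s_k\|\le c\|g\|/2$. Therefore

$$\|g_{k+1}\|\le\|g+Hs_k\|+W\|s_k\|\le\theta\|g\|.$$

(iii) If $\|s_k\|>r$, then (3.1) and (3.7) give $a_k\ge cwr\|s_k\|$. Hence $m:=\max\{1,\lceil\|s_k\|/r\rceil\}\le1+a_k/(cD)$.

Next, $\mu\|s_k\|\le(\mu a_k/c)^{1/2}$, and this is at most $C(\|g\|+a_k/r)$ under either (3.8) or (3.9). By (3.2), $\|Hs_k\|\le C(\|g\|+a_k/r)$.

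Let $v=s_k/m$, $y_i=x+iv$ and $S_i=\|g(y_i)\|+\|H(y_i)v\|+wr$. By (3.6),

$$S_{i+1}\le S_i+\|H(y_i)v\|+2rW(y_i)\le3S_i .$$

Thus $\|g_{k+1}\|\le3^mS_0\le3^mC(\|g\|+wr)(1+a_k/D)$. ■

It remains to exclude long runs of short iterations near a saddle.

**Lemma 3.3.** *There is $K\ge4/c^2$ with the following property. Let (3.6) hold on the closed ball $B(x_k,r)$, and let $\|g_k\|\le wr$ and $\mu_k>Kw$.*

*(i) Under (3.5), iteration $k$ is long.*

*(ii) For arbitrary initial steps, one of the iterations $k,\dots,k+J-1$ is long, where $J=\lceil\frac4c\log(\|H_k\|/(cw))\rceil$.*

**Proof:** (i) Suppose the iteration is short. By Lemma 3.2(ii), $t_k/\beta<T<\infty$. By (3.5), either $T$ is rejected or the search has backtracked from $\alpha_k\ge T$. In both cases some $t\in[T,T/\beta[$ is rejected. This step is reliable, so

$$c^5\mu_kr^2\le a(t)\le\beta^{-2}\|g_k\|^2/\mu_k .$$

Hence $c_1\mu_k^2\le w^2$, which is impossible if $K\ge c_1^{-1/2}$.

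(ii) Shift the indices so that $k=0$, write $\mu=\mu_0$, and suppose that the first $J$ iterations are short. We claim that

$$x_j\in B(x_0,r),\qquad\|g_j\|\le\theta^j\|g_0\|\qquad(j\le J).$$

As long as this holds, $\|H_j-H_0\|\le w$, so $\mu/2\le\mu_j\le2\mu$ and Lemma 3.2(ii) applies. It gives the next gradient bound and $\|s_j\|\le2\theta^jwr/(c\mu)$. These lengths sum to at most $4wr/(c^2\mu)\le r$, which proves the claim by induction. The same lemma gives $\|s_0\|\ge c\|g_0\|/\|H_0\|>0$.

Choose $i<J$ maximizing $\theta^{-i/2}\|s_i\|$, and put $\sigma=\|s_i\|$. Then

$$R:=\sum_{j=i}^{J-1}\|s_j\|\le\frac{\sigma}{1-\sqrt\theta}\le\frac{4\sigma}{c},\qquad \sigma\ge\theta^{J/2}\|s_0\|.$$

By the choice of $J$, it follows that $\|g_J\|\le\theta^{J/2}\|H_0\|\sigma/c\le w\sigma$.

For $i\le j\le J$, let $z_j=x_J-x_j$ and $N_j=(H_j)_-$. The Hessian oscillates by at most $2w$ on the ball, so

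$$\|g_j+H_jz_j\|\le\|g_J\|+2wR\le3wR.$$

Since $N_jH_j=-N_j^2$, the first part of (3.4) yields

$$\langle N_j^2z_j,s_j\rangle\le6\mu wR\,\|s_j\|\qquad(i\le j<J).\tag{3.10}$$

Given $\epsilon>0$, we also have

$$\|N_j^2-N_i^2\|\le\epsilon\mu^2\tag{3.11}$$

once $K$ exceeds a number depending only on $\epsilon$. Indeed, the matrices $P_j=(3I+H_j/\mu)^{-1}$ have spectrum in $]0,1]$, and $\|P_j-P_i\|\le2/K$. Moreover $N_j^2=\mu^2h(P_j)$, where $h(y)=\max\{0,3-1/y\}^2$ extends continuously to $[0,1]$. Approximating $h$ within $\epsilon/3$ by a polynomial proves (3.11).

Now sum the identity

$$\|N_iz_{j+1}\|^2=\|N_iz_j\|^2-2\langle N_i^2z_j,s_j\rangle+\|N_is_j\|^2$$

over $i\le j<J$. As $z_J=0$, (3.10) and (3.11) give

$$\|N_is_i\|^2\le2(6/K+\epsilon)\mu^2R^2\le32(6/K+\epsilon)\mu^2\sigma^2/c^2 .$$

By (3.4), the left side is at least $c^2\mu^2\sigma^2/4$. This is a contradiction for $\epsilon=c^4/256$ and $K$ large enough. ■

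We can now prove the main result. Write $\log_+=\max\{0,\log\}$.

**Theorem 3.1.** *Let $f$ be $C^2$ and bounded below, and assume (3.1)-(3.4).*

*A) For every sequence $\{\alpha_k\}$, every adherent point of $\{x_k\}$ belongs to $M$.*

*B) Let $(r,w)$ be any pair for which (3.6) holds at all points. Put*

$$\mathcal B=1+\frac{\Delta}{wr^2}+\log_+\frac{\|g_0\|}{wr},$$

*and let $N$ be the first index with $\|g_N\|\le wr$ and $\mu_N\le Kw$. Under (3.5),*

$$N\le C\mathcal B.\tag{3.12}$$

*For arbitrary $\{\alpha_k\}$, some $k\le C\mathcal B$ has $\|g_k\|\le wr$, and $N\le C\mathcal B\log(2+\sup_k\|H_k\|/w)$.*

**Proof:** A) We may suppose that no iterate lies in $M$. By (2.2), $a_k\to0$. Let a subsequence converge to $\bar x\notin M$. For each $w>0$, (3.6) holds on $B(\bar x,2r)$ when $r$ is small. For any such pair, all late iterations are short.

If $g(\bar x)\ne0$, choose the pair with $wr<\|g(\bar x)\|$. Along the subsequence, Lemma 3.2(ii) gives $\|H_ks_k\|\ge c\|g_k\|$, while (3.1) gives $s_k\to0$. This is impossible.

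If $g(\bar x)=0$, choose $w<\mu(\bar x)/K$. Lemma 3.3(ii) then gives infinitely many long iterations, again a contradiction.

B) By (2.2), there are at most $C\Delta/D$ long iterations. Every $k<N$ satisfies (3.7). Let $V_k=\log_+(\|g_k\|/(\theta wr))$. By Lemma 3.2, each iteration $k<N$ is of one of three kinds.

1. It is long, and $V_{k+1}\le V_k+C+Ca_k/D\le V_k+Ca_k/D$.
2. It is short with $\|g_k\|>wr$, and $V_{k+1}\le V_k-\log(1/\theta)$.
3. It is short with $\|g_k\|\le wr$ and $\mu_k>Kw$, and $V_{k+1}\le V_k$.

Since $V_k\ge0$, at most $C(V_0+\Delta/D)$ iterations are of the second kind.

The third kind cannot occur before the first index with $\|g_k\|\le wr$. Under (3.5) it never occurs, by Lemma 3.3(i). In general, Lemma 3.3(ii) shows that each such iteration is followed by a long one within $C\log(2+\sup_k\|H_k\|/w)$ steps. The three bounds follow. ■

We record four consequences, all under (3.5).

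(a) *General moduli.* If $\|H(y)-H(x)\|\le\omega(\|y-x\|)$ with $\omega$ nondecreasing, then (3.12) holds with $w=\omega(r)>0$, simultaneously for all $r$.

(b) *The setting of [1].* Suppose only that $\mathcal L=\{f\le f(x_0)\}$ is compact. Take a smooth compactly supported $\chi:R^n\to[0,1]$ equal to $1$ near $\mathcal L$. Replacing $f$ by $\chi f+(1-\chi)(f(x_0)+1)$ changes no test (2.1), and (3.1)-(3.4) are used only at the iterates. The new Hessian is uniformly continuous, so (a) applies with $\omega(r)\to0$ as $r\to0$.

(c) *Hölder Hessians.* Let $\omega(r)=Lr^\gamma$ with fixed $0<\gamma\le1$. Apart from the additive logarithm, an iterate with $\|g\|\le\epsilon_1$ and $\mu\le\epsilon_2$ is reached in

$$O\big(1+\Delta L^{1/(1+\gamma)}\epsilon_1^{-(2+\gamma)/(1+\gamma)}+\Delta L^{2/\gamma}\epsilon_2^{-(2+\gamma)/\gamma}\big)$$

iterations.

(d) *Constants growing with the gradient.* Suppose, as in [9], that

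$$\|H(y)-H(x)\|\le(L_0+L_1\|g(x)\|)\,\|y-x\|\quad\text{for }\|y-x\|\le r_0,$$

with $L_0>0$. Then (3.6) holds with $w=2L_0r$ whenever $r\le r_0$ and $2L_1r^2\le1$. For small $\epsilon$, we obtain $\|g\|\le\epsilon$ and $\mu\le K\sqrt{2L_0\epsilon}$ within $C(1+\Delta\sqrt{L_0}\,\epsilon^{-3/2}+\log_+(\|g_0\|/\epsilon))$ iterations.

## 4.- A gradient path trajectory.

We first show how a path for the convex model with matrix $H_+$ yields a trajectory satisfying our assumptions. Put

$$\xi=(1-\delta)/3,\qquad\kappa=32/\xi^2,\qquad\eta=\delta/(24\kappa).$$

If $\mu>0$, let $u$ be a unit vector with $Hu=-\mu u$ and $\langle g,u\rangle\ge0$. Otherwise let $u=0$. At points $x\notin M$ with $g=0$, we always take $d(t,x)=x-tu$.

For $g\ne0$, let $p(\tau)$ be a $C^2$ path with $p(0)=0$, and set

$$Q=-\langle g,p\rangle-\tfrac12\langle H_+p,p\rangle,\qquad b=Q'(0),\qquad y=Q'/b.$$

We require that, for all $\tau\ge0$,

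$$\|p(\tau)\|\le\tau\|g\|,\qquad b\ge\eta^2\|g\|^2,\qquad H_-p(\tau)\text{ is a nonpositive multiple of }H_-g,\tag{4.1}$$

$$y\text{ is nonnegative, nonincreasing and convex},\qquad\|g+H_+p(\tau)\|\le\tfrac{3+y(\tau)}{4}\|g\|.\tag{4.2}$$

With $h=-y'(0)/2\ge0$, define

$$d(t,x)=x+p(\tau(t))-\kappa t\|g\|u,\qquad\tau(t)=t+\frac{ht^2}{1+ht}\in[t,2t].\tag{4.3}$$

**Proposition 4.1.** *Under (4.1) and (4.2), these trajectories satisfy (3.1)-(3.4) with $c=\min\{\beta\xi/8,\ \eta^2/(2\kappa)\}$. Moreover, for $g\neq0$, every $t$ with $y(t)\ge1-\xi$ is reliable.*

**Proof:** If $g=0$, then $a(t)=q(t)=\mu t^2/2$ and the assertions are immediate.

Let $g\ne0$, $s=s(t)$ and $v=t\dot s(0)$. Since $H_+u=0$,

$$q(t)=Q(\tau(t))+\kappa t\|g\|\langle g,u\rangle+\tfrac12\langle H_-s,s\rangle .$$

The first two derivatives of $\varphi$ and $-q$ agree at $0$, and the choice of $h$ gives $(Q\circ\tau)''(0)=0$. Therefore

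$$a(t)=bt+\kappa t\|g\|\langle g,u\rangle+\tfrac12\langle H_-v,v\rangle .$$

Both $s$ and $v$ have norm at most $(\kappa+2)t\|g\|\le2\kappa t\|g\|$. If $\mu>0$, (4.1) gives $\langle u,p\rangle\le0$, so both have inner product at most $-\kappa t\|g\|$ with $u$. Hence both $\langle H_-s,s\rangle$ and $\langle H_-v,v\rangle$ lie between

$$\mu\kappa^2t^2\|g\|^2\quad\text{and}\quad\mu(\kappa+2)^2t^2\|g\|^2.\tag{4.4}$$

In particular,

$$a(t)\ge\eta^2t\|g\|^2+\tfrac12\mu\kappa^2t^2\|g\|^2,\tag{4.5}$$

which gives (3.1). By (4.2), $\|Hs\|\le2\|g\|+\mu\|s\|$, which gives (3.2). The sign condition in (3.4) follows from (4.1) and $\langle g,u\rangle\ge0$. Also $\|H_-s\|\ge\mu|\langle u,s\rangle|\ge\mu\|s\|/2$, so (3.4) holds.

Finally, let $t$ be unreliable, so that $q(t)<(1-2\xi)a(t)$. By (4.4), $\langle H_-s,s\rangle\ge(1-\xi)\langle H_-v,v\rangle$. Also $Q(\tau(t))\ge Q(t)\ge bt\,y(t)$. Thus

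$$2\xi a(t)<a(t)-q(t)\le bt(1-y(t))+\xi a(t).$$

Since $a(t)\ge bt$ and $b\le\|g\|^2$, we obtain

$$y(t)<1-\xi,\qquad\xi a(t)<t\|g\|^2.$$

With (4.5), the second inequality gives $\mu t<2/(\xi\kappa^2)$, and then $\mu a(t)<\|g\|^2$. By monotonicity and convexity, $y(\tau(\beta t))\le y(\beta t)\le1-\beta\xi$. Hence

$$\|g+Hs(\beta t)\|\le(1-\beta\xi/4)\|g\|+2\kappa\mu\beta t\|g\|\le(1-\beta\xi/8)\|g\|.$$

This proves (3.3). ■

Now take the gradient path ([5], [19]) of the convex model,

$$p(\tau)=-\int_0^\tau e^{-zH_+}g\,dz .\tag{4.6}$$

Here $g+H_+p=e^{-\tau H_+}g$, $H_-p=-\tau H_-g$ and $Q'=\|e^{-\tau H_+}g\|^2$. So (4.1) holds with $b=\|g\|^2$. The function $y$ is a convex combination of nonincreasing exponentials, and $\sqrt y\le(3+y)/4$. This gives (4.2), so Theorem 3.1 applies with constants depending only on $\delta$ and $\beta$.

Adding an eigenvector term to a gradient path is Auslender's idea [3]. In (4.3) that term is scaled by $\|g\|$, and the change of time makes its curvature appear in the test (2.1).

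## 5.- A planar negative curvature strategy.

A curve in a plane, as in [15], suffices. Let $g\ne0$, and let $g^0$ be the projection of $g$ on $\ker H_+$. There are two cases.

(a) If $\|g^0\|\ge\eta\|g\|$, take $p(\tau)=-\tau g^0$. Then $b=\|g^0\|^2$ and $y\equiv1$. So (4.1) and (4.2) hold, and every step is reliable.

(b) Otherwise, choose $\nu>0$ such that $v=-(H_++\nu I)^{-1}g$ satisfies $\nu\|v\|=\|g\|/2$. This is possible because $\nu\|v\|$ varies continuously from $\|g^0\|$ to $\|g\|$. Since $g+H_+v=-\nu v$, the step $v$ halves the gradient of the convex model, as in Hanke's scheme for inverse problems [11]. Take

$$p(\tau)=(1-E)v,\qquad E=e^{-\nu\tau}.$$

Then

$$Q'=\nu^2\|v\|^2E+\nu\langle H_+v,v\rangle E^2 .$$

Hence $b\ge\|g\|^2/4$, $Q\le b/\nu$, and $y$ is convex and decreasing with $y\ge E^2$. Moreover $\|p\|\le\tau\|g\|/2$, $H_-v=-H_-g/\nu$, and

$$\|g+H_+p\|=\|Eg-(1-E)\nu v\|\le\tfrac{1+E}{2}\|g\|\le\tfrac{3+E^2}{4}\|g\|.$$

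Thus (4.1) and (4.2) hold. Since $y(t)\ge1-2\nu t$, every $t\le t^-:=\xi/(2\nu)$ is reliable.

Theorem 3.1 therefore applies to the resulting curve (4.3).

For this curve we can also bound the number of function values. Keep a level $\ell>0$, with arbitrary initial value $\ell_0$, and define $\hat t$ by $a(\hat t)=\ell$. Choose $\alpha_k$ by the first rule that applies.

1. If $0<T<\infty$ and $T$ is accepted, take the least $T\beta^{-j}\ge\hat t$, $j=0,1,\dots$
2. If $g=0$, or in case (a), take $\hat t$.
3. If $t^-$ is rejected, take the greatest $t^-\beta^j\le\hat t$, $j=0,1,\dots$
4. Otherwise take $t^-$.

After rules 1-3, replace $\ell$ by $a_k$. Clearly (3.5) holds.

**Proposition 5.1.** *For this strategy, under the hypotheses of Theorem 3.1B, the first $N$ iterations use at most $C(\mathcal B+|\log(\ell_0/D)|)$ values of $f$.*

**Proof:** An iteration uses at most $C(1+|\log(t_k/\alpha_k)|)$ values.

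Rule 1 gives $t_k\ge T$, and rule 3 gives $t_k/\beta\le t^-$. So under rules 1-3 the rejected step $t_k/\beta$ is reliable, and $a_k\ge c_1D$ by (3.8). Under these rules, $\alpha_k$ either lies between $\hat t$ and $t_k$ or is within a factor $1/\beta$ of $\hat t$. As $a(t)/t$ is nondecreasing, the cost is at most $C(1+|\log(a_k/\ell)|)$. Each $a_k$ serves at most once as $\ell$ in these rules. Hence the sum of these logarithms is at most

$$|\log(\ell_0/(c_1D))|+2\sum\log(a_k/(c_1D))\le|\log(\ell_0/D)|+C\mathcal B,$$

where the sum runs over the same iterations and we used (2.2).

Under rule 4 the search expands from $t^-$, and at most $C$ of its trials lie below $6/(\delta\nu)$. We claim that every accepted $t\ge6/(\delta\nu)$ has $a(t)\ge D/C$. We have $\langle g,u\rangle\le\eta\|g\|$ and $a(t)\ge bt\ge t\|g\|^2/4$. The formula for $q$ in section 4 then gives

$$\frac{q(t)}{a(t)}\le\frac1{\nu t}+4\kappa\eta+8\kappa^2\mu t\le\frac\delta3+8\kappa^2\mu t .$$

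If $\mu t\le\delta/(48\kappa^2)$, then $q(t)\le\delta a(t)/2$. As $t$ is accepted and $c\le\delta/2$, Lemma 3.2(i) proves the claim. Otherwise $0<T<\infty$, and $T$ is rejected because rule 1 did not apply. Hence $a(T)\ge c^5D$, and $a(t)\ge\mu t\,a(T)/4\ge D/C$.

Each expansion multiplies $a(t)$ by at least $1/\beta$, so rule 4 costs at most $C(1+a_k/D)$. Summation with (2.2) and (3.12) completes the proof. ■

## 6.- Optimality of the bound.

We adapt the chain functions and the resisting oracle of [6] and [2] to an arbitrary concave modulus.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\omega$ be concave and nondecreasing with $\omega(0)=0$. Let $r>0$, $w=\omega(r)>0$ and $n\ge2N+m+2$. Consider a deterministic method on $R^n$ that evaluates $f$ and its derivatives at no more than $N$ points, evaluates $f$ alone at no more than $m$ further points, and returns a point.*

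*Then there are smooth functions $f_1,f_2$ whose Hessians have modulus $\omega$, with*

$$f_i(0)-\inf f_i\le(N+1)wr^2,\qquad\|\nabla f_i(0)\|\le wr,$$

*such that the returned point has $\|g\|\ge c_0wr$ for $f_1$, and $\mu\ge c_0w$ for $f_2$.*

**Proof:** Let $\psi$ be smooth and nondecreasing, zero on $]-\infty,1/2]$, convex on $]-\infty,1]$ and constant on $[2,\infty[$, with $\psi(1)=1$. Put $\phi(z)=\pi+2\arctan z$ and $z_0=1$. Define on $R^{N+1}$

$$F_1(z)=\sum_{i=1}^{N+1}\big[\psi(-z_{i-1})\phi(-z_i)-\psi(z_{i-1})\phi(z_i)\big],\qquad F_2(z)=2\sum_{i=1}^{N+1}\psi(|z_{i-1}|)(\cos z_i-1).$$

Suppose $z_{N+1}=0$, and let $j$ be the first index with $|z_j|<1$. Every term of $\partial_jF_1$ is nonpositive, and one is at most $-1$. The same is true of $\partial_j^2F_2$. Thus

$$\|\nabla F_1(z)\|\ge1,\qquad\lambda_{\min}(\nabla^2F_2(z))\le-1.\tag{6.1}$$

Each summand involves two consecutive variables and has bounded derivatives. So there is an absolute constant $C_0$ such that, for $F=F_1,F_2$, the Hessian has norm at most $C_0$ and is $C_0$-Lipschitz, $\|\nabla F(0)\|\le C_0$, and $F(0)-\inf F\le C_0(N+1)$.

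Let $c_0=1/(2C_0)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_{N+1}$, put

$$f(x)=c_0wr^2F(U^{\top}x/r).$$

By the concavity and monotonicity of $\omega$,

$$\|H(y)-H(x)\|\le w\min\{1,\|y-x\|/r\}\le\omega(\|y-x\|).$$

The bounds on $f(0)-\inf f$ and $\nabla f(0)$ are immediate.

We choose $U$ while the method runs. At the $i$-th derivative query, take $u_i$ orthogonal to the previous columns and to all points queried so far, including the current one. Near this point $f$ depends only on $u_1,\dots,u_i$, because $\psi$ vanishes near $0$. Until the next derivative query, the requested values also depend only on these columns, since later columns will be orthogonal to the points concerned. All answers are therefore consistent.

Finally, choose the remaining columns orthogonal to all queries and to the returned point. The dimension permits these choices. The returned point has $z_{N+1}=0$, and (6.1) applies. ■

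Thus, for every concave modulus, the term $\Delta/(r^2\omega(r))$ in Theorem 3.1 cannot be improved by a deterministic method with dimension-free evaluation bounds, except by constant factors in the count and in the tolerances. We do not claim that the logarithmic terms are necessary.
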